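# SketchFeat: Training GNNs with a Dimension-Free Number of Bits per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Node features make up most of the data that is moved when a graph neural network (GNN) is trained on a large graph. Ma et al. argued that a wide GNN trained on quantized features comes within $\epsilon$ of the optimal uncompressed loss, provided the rounding errors are small and independent. Small errors cost a number of bits proportional to the feature dimension $d$. We remove both conditions. For an $L$-layer ReLU GNN trained within radius $R$ of its initialization, we give a quantizer that uses
$$O\big(\min\{d,\ L^7R^4/\epsilon^4\}\,\log(2LR/\epsilon)\big)$$
bits per node on every graph. The weights trained on its output are also $\epsilon$-optimal for the original features. For $L=1$ we prove a matching lower bound, so this guarantee costs $\Theta(\min\{d,(R/\epsilon)^4\}\log(R/\epsilon))$ bits per node.

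## 1 Introduction

GNN training on large graphs is often limited by the time needed to load node features. BiFeat [1] reduces this time by storing the features in quantized form. Its main theorem says that projected gradient descent on those features nearly attains the best loss available on the original ones.

That theorem does not determine how far features can be compressed. It measures a quantizer by how far each feature vector moves, and it relies on neighbor averaging to cancel the movement. On sparse graphs there is little averaging, so every node must be stored accurately.

Our starting point is that the loss can be preserved even when the feature vectors move a long way. Near initialization, the loss depends on the positions of the features only along a bounded number of principal directions. In the other directions, it suffices to preserve inner products on average.

This paper contributes the following.

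- We prove convergence under a condition on kernels that replaces small, independent rounding errors. Conventional quantizers are covered as special cases.
- We construct SketchFeat, which meets this condition with a number of bits per node bounded independently of the graph and of $d$.
- We prove a lower bound that matches this number for $L=1$, including the logarithm.

## 2 Background and Motivation

### 2.1 GNN Training near Initialization

Let $P$ be a row-stochastic $n\times n$ matrix. Mean aggregation is the case $P_{ij}=1/|N(i)|$ for $j\in N(i)$. Put $P_l=P$ for $l\le L$ and $P_{L+1}=I$. With $\phi$ the ReLU, the network is
$$z_{i,0}=x_i,\qquad g_{i,l}=W_lz_{i,l},\qquad z_{i,l+1}=\sum_j(P_{l+1})_{ij}\,\phi(g_{j,l})\qquad(0\le l\le L),$$
$$f_i(W,X)=a^\top z_{i,L+1},\qquad \mathrm{Loss}(W,X)=\frac1n\sum_i\ell(f_i(W,X),y_i).$$
The width is $m$. At initialization all entries are independent. They are $\mathcal N(0,2/m)$ in each $W_l$ and $\mathcal N(0,1)$ in $a$.

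The input layer $W_0$ and the vector $a$ stay fixed. The weights $W=(W_1,\dots,W_L)$ are trained by projected gradient descent, with $\phi'(0)=0$, on
$$B(R)=\{W:\|W_l-W_l^{(0)}\|_F\le R/\sqrt m,\ 1\le l\le L\}.$$
This is the model of [1], apart from a fixed output scale that can be absorbed into $\ell$. Throughout, $C$ and $c$ denote large and small absolute constants.

### 2.2 Motivation

The argument in [1] assumes independent errors with $\|x_i'-x_i\|\le\delta=O(\epsilon/\hat C_L)$, and width $m=\Omega(L^{16}R^9/(\overline C^f_L\epsilon)^7+d^2)$. Here $\hat C_L,\overline C^f_L\le1$ depend on the graph and the features. There are two reasons to look for a different condition.

- **Accurate rounding is expensive.** By a volume argument, even $\delta=1/2$ needs $\Omega(d)$ bits per node in the worst case.
- **The loss is not Lipschitz in $\delta$.** Appendix B.1 gives a two-node example in which errors of size $\delta$ cost $\Omega(R\sqrt\delta)$ at large width. The tolerance $\delta=O(\epsilon)$ allowed in [1] is therefore insufficient in general. We use none of the lemmas of [1].

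### 2.3 Related Work

The closest result is [1]. Its successor F²CGT [2] gives a convergence analysis for a two-level compression scheme. Liu et al. [3] treat a linear GNN with independent feature noise on a well-connected graph. We know of no earlier dimension-free bit bound, or matching lower bound, for this training problem.

The optimization framework comes from Gao et al. [4]. Appendix A.2 adapts the sparse-perturbation method of Allen-Zhu et al. [5] to graphs; see [6] for recent fully connected bounds. The descent step is the inexact-oracle argument of Devolder et al. [7]. Our kernels are the arc-cosine kernel [8] and the graph version of the neural tangent kernel [9, 10].

Ailon and Shit [11] apply random projections to the inputs of wide networks. Alon and Klartag [12] determine the cost of preserving all inner products, which in high dimension grows with $\log n$.

The ingredients of SketchFeat are known in other settings. Keeping a bounded-dimensional subspace and moving the residual to new coordinates appears in work on coresets [13, 14]. Sketching only the residual is the idea of Hutch++ [15]. Preserving inner products on average in constant dimension is used by Raghavendra and Steurer [16]. Our contribution is to show that their combination preserves the loss of a deep nonlinear GNN, and to find the optimal rate.

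## 3 GNN Feature Quantization

### 3.1 Kernel Discrepancy

Define the arc-cosine function and its power series by
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \kappa(\rho)=\sum_{q\ge0}c_q\rho^q.$$
The coefficients are nonnegative, with $c_0=1/\pi$, $c_1=1/2$, $c_2=1/(2\pi)$, and $c_q=0$ for odd $q\ge3$. Also $\kappa(1)=\kappa'(1)=1$.

Let $\Phi(z)=\|z\|\bigoplus_q\sqrt{c_q}\,(z/\|z\|)^{\otimes q}$ and $\Phi(0)=0$. The *limit network* is
$$\zeta_{i,0}=x_i,\qquad \zeta_{i,l+1}=\sum_j(P_{l+1})_{ij}\,\Phi(\zeta_{j,l}).$$
Let $G_l$ be the Gram matrix of its layer $l$, and let $\theta_l(i,j)$ be the corresponding angles.

A *walk* descends through the layers by drawing $i_{l-1}$ from row $i_l$ of $P_l$. Let $\nu_l$ be the law of $i_l$ when $i_{L+1}$ is uniform. Using independent walks from $i$ and $j$, set
$$\Sigma=G_{L+1},\qquad \Theta_{ij}=\frac12\sum_{h=1}^L\mathbb E_{\rm walks}\Big[G_h(i_h,j_h)\prod_{l=h}^L\Big(1-\frac{\theta_l(i_l,j_l)}\pi\Big)\Big].$$
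These are the output kernel and the tangent kernel. Both are positive semidefinite.

Take two disjoint copies of the graph, carrying $X$ and $X'$. Each kernel then has blocks indexed by $XX$, $XX'$ and $X'X'$. Write $\|M\|_{\rm av}$ for the root mean square (RMS) of the entries of $M$. The **discrepancy** $\eta(X,X')$ is the largest of the following quantities:

- $\|M_{XX'}-M_{XX}\|_{\rm av}$ and $\|M_{X'X'}-M_{XX}\|_{\rm av}$, for $M=\Sigma$ and $M=\Theta/L$;
- the RMS of the diagonal of $\Sigma_{X'X'}-\Sigma_{XX}$.

### 3.2 SketchFeat

Given an integer $k$, SketchFeat performs three steps.

1. Let $V$ be the span of the top $\min(d,k)$ eigenvectors of $\sum_j\nu_0(j)x_jx_j^\top$. Let $\Pi$ be the orthogonal projection onto $V$.
2. Draw $S:\mathbb R^d\to V$ with independent $\mathcal N(0,1/k)$ entries in the eigenbasis of $V$. Set $\tilde x_i=\Pi x_i+S(I-\Pi)x_i$.
3. Round the coordinates of $\tilde x_i/\|\tilde x_i\|$ in this basis to the nearest multiples of $1/k$. Dequantize by rescaling the rounded vector to a unit vector $x_i'\in\mathbb R^d$.

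Each node takes $\min(d,k)\lceil\log_2(2k+1)\rceil$ bits.

### 3.3 System Integration

The basis of $V$ is stored once, like a codebook, and its size does not depend on $n$. The network and the optimizer are unchanged. Neither SketchFeat nor $\eta$ uses the labels or the initialization. One can therefore compute $\eta$ before training and redraw $S$ if it is too large.

## 4 Theoretical Analysis

We show that quantization changes the loss by little at every point of $B(R)$, and that training nearly minimizes the quantized loss.

**Assumption 1 (Features).** We have $\|x_i\|=1$ and $\|x_i'\|\in[1/2,2]$. The graph, the labels, $X$ and $X'$ are fixed before initialization.

**Assumption 2 (Loss).** Each $\ell(\cdot,y)$ is convex and 1-Lipschitz, with a 1-Lipschitz derivative.

Call $\hat W\in B(R)$ **$\epsilon$-faithful** if the four numbers
$$\mathrm{Loss}(\hat W,X'),\quad \mathrm{Loss}(\hat W,X),\quad \min_{B(R)}\mathrm{Loss}(\cdot,X'),\quad \min_{B(R)}\mathrm{Loss}(\cdot,X)$$
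lie in an interval of length $\epsilon$. The conclusion of [1] is only that the first exceeds the last by at most $\epsilon$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $0<\epsilon\le1\le R$, $0<p<1/2$ and $r=R+\sqrt{\log(1/p)}$. Suppose that*
$$\eta(X,X')\le\frac{c\,\epsilon^2}{L^2r^2}\tag{1}$$
*and*
$$m\ge C\max\{L^{14}r^8\epsilon^{-6}\log^3(nm),\ p^{-6}\}.\tag{2}$$
*Run projected gradient descent on $X'$ with step size $\alpha=c/(mL)$ for $T\ge CL^2R^2/\epsilon$ steps. With probability at least $1-p$,*
$$\sup_{W\in B(R)}|\mathrm{Loss}(W,X')-\mathrm{Loss}(W,X)|\le\epsilon/4,$$
*and the iterate with the smallest loss on $X'$ is $\epsilon$-faithful.*

*For every graph and every $X$, SketchFeat with $k=\lceil CL^7r^4/\epsilon^4\rceil$ satisfies (1) with probability at least $0.99$ over $S$. Hence*
$$O\big(\min\{d,L^7r^4/\epsilon^4\}\log(2Lr/\epsilon)\big)$$
*bits per node suffice.*

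The next proposition bounds $\eta$ for SketchFeat and for conventional quantizers.

**Proposition 4.** *Let $\delta\le1/2$.*

*(a) If $k\ge CL$, SketchFeat has $\mathbb E\eta^2\le CL^3/k$.*

*(b) If $\|x_i'-x_i\|\le\delta$ for all $i$, then $\eta\le CL\delta$.*

*(c) If these errors are also independent with mean zero, then $\mathbb E\eta^2\le CL^2(\delta^2\chi^2+\delta^3)$, where $\chi^2=\sum_i\nu_1(i)\sum_jP_{ij}^2$.*

*Remark.* Part (c) is a rigorous form of the cancellation proposed in [1]. For mean aggregation, $\chi^2$ is an average of inverse degrees. Part (a) needs no such cancellation and allows errors of constant size.

**Theorem 5.** *Let $L=1$, $\ell(f,y)=-yf$, $d\ge4$, $R\ge1$ and $0<\epsilon\le cR$. There are a directed graph with mean aggregation and unit features $X$ in $\mathbb R^d$ with the following property.*

*Let $X'$ contain at most $2^b$ distinct vectors, of arbitrary norms. Suppose that for each $y\in\{-1,0,1\}^n$ and infinitely many widths, an $\epsilon$-faithful $\hat W$ exists with probability at least $3/4$. Then*
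$$b\ge c\min\{d,(R/\epsilon)^4\}\log(R/\epsilon).$$

Appendix A proves Theorem 3 and Proposition 4. Appendix B proves Theorem 5.

## 5 Evaluation

We compare guarantees and report no experiments. The table takes the failure probability to be constant.

| | As stated in [1] | This paper |
|---|---|---|
| Rounding errors | small and independent | may be large and dependent |
| Bits per node | $\Omega(d)$ whenever $\delta\le1/2$ | $\tilde O(\min\{d,L^7R^4/\epsilon^4\})$ |
| Width | $L^{16}R^9/(\overline C^f_L\epsilon)^7+d^2$ | $\tilde O(L^{14}R^8/\epsilon^6)$ |
| Steps, as a function of $\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Trained weights are good on | $X'$ | $X'$ and $X$ |

The results have three limits.

- The lower bound concerns $L=1$, directed graphs and faithfulness. It does not cover the one-sided conclusion of [1] alone.
- We do not claim that the powers of $L$ are optimal.
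- The dimension-free bound takes effect only when $d$ exceeds $k$, which need not happen on current benchmarks.

## 6 Conclusion

A wide GNN can be trained to within $\epsilon$ of its optimal uncompressed loss from a number of bits per node that depends on neither the graph nor the feature dimension. For one graph convolution layer, we determined the cost of faithful training up to a constant factor. The optimal dependence on depth remains open.

## A Proof of Theorem 3

Section A.1 collects preliminaries. Section A.2 shows that the network is almost linear on $B(R)$. Section A.3 bounds the change in loss in terms of $\eta$, and Section A.4 completes the proof. Section A.5 proves Proposition 4.

### A.1 Definitions and Basic Facts

We use Gaussian concentration, the Gaussian Poincaré inequality, the Sudakov–Fernique inequality, and the following two results.

- **Chevet–Gordon.** If $\Gamma$ is a standard Gaussian matrix with $s$ rows and $M$ is fixed, then $\|\Gamma M\|\le\|M\|_F+\|M\|(\sqrt s+t)$ with probability at least $1-e^{-t^2/2}$.
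- **Maurey–Pisier [17].** If $H$ is a Lipschitz $C^1$ map into a finite-dimensional normed space and $\gamma,\gamma'$ are independent standard Gaussians, then $\mathbb E\|H(\gamma)-\mathbb EH(\gamma)\|\le\frac\pi2\mathbb E\|DH(\gamma)\gamma'\|$.

Lemmas 6–9 hold for any row-stochastic $P$ and any inputs with norms in $[1/2,2]$. In particular, they apply to the doubled graph. The angle with a zero vector is taken to be $\pi$.

By [8],
$$F(z,w):=\langle\Phi(z),\Phi(w)\rangle=2\,\mathbb E\,\phi(\gamma^\top z)\phi(\gamma^\top w).$$
This depends only on the Gram matrix of $(z,w)$, so we write $G_{l+1}=P_{l+1}F(G_l)P_{l+1}^\top$. The map $\Phi$ preserves norms. It is 1-Lipschitz because $\kappa(\rho)\ge\rho$.

The same inequality gives $G_{l+1}\ge P_{l+1}G_lP_{l+1}^\top$ entrywise. Hence, for $l\ge1$, $\|\zeta_{i,l}\|$ is at least the norm of an average of the $\Phi(x_j)$. The degree-zero coordinate of such an average is at least $\sqrt{c_0}/2$. Using also $G_l\ge0$ entrywise for $l\ge1$ and $\kappa(0)=1/\pi$, we obtain
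$$\frac1{4\pi}\le G_l(i,i)\le4\quad(l\ge0),\qquad G_l(i,j)\ge\frac1{4\pi^2}\quad(l\ge2).\tag{3}$$

For two families $\zeta,\zeta'$ on the same graph, put
$$e_l(i,j)=|\theta_l(i,j)-\theta_l'(i,j)|+\big|\|\zeta_{i,l}\|-\|\zeta'_{i,l}\|\big|+\big|\|\zeta_{j,l}\|-\|\zeta'_{j,l}\|\big|.$$
If all norms are at most 3, the definitions give
$$|G_l-G_l'|(i,j)\le Ce_l(i,j),\qquad|\Theta_{ij}-\Theta'_{ij}|\le CL\sum_{l=1}^L\mathbb E_{\rm walks}\,e_l(i_l,j_l).\tag{4}$$
If one of the two families satisfies (3), then
$$e_l(i,j)\le C\big(\|\zeta_{i,l}-\zeta'_{i,l}\|+\|\zeta_{j,l}-\zeta'_{j,l}\|\big).\tag{5}$$

### A.2 Gradient Bounds and Almost Linearity

Unmarked quantities are evaluated at initialization. Let $D_{i,l}=\mathrm{diag}(\mathbb 1[g_{i,l}>0])$. Along any sequence of nodes, abbreviate $D_l=D_{i_l,l}$ and put
$$Q_{l,h}=D_lW_l\cdots D_{h+1}W_{h+1},\qquad Q_{h,h}=I.$$
For a constant $C_2$ chosen below, set
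$$\Lambda=\log(nm),\quad\omega=R/\sqrt m,\quad s=\lceil C_2m(L\omega)^{2/3}\rceil,\quad\sigma=\sqrt{s\Lambda/m}.$$
Condition (2) gives $L^2R\sigma\le c\epsilon$, $L\omega\le\sigma$ and $s\ge C(L+\Lambda)$. Let $\|u\|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $u$.

**Lemma 6.** *With probability at least $1-C/m$, the following hold for all nodes, node sequences and layers, all $u$, and all $s$-sparse $v$.*

1. *$1/4\le\|z_{i,l}\|\le3$.*
2. *At most $s/2$ coordinates of $g_{i,l}$ have modulus at most $cs/m^{3/2}$.*
3. *$\|Q_{l,h}\|\le C\sqrt L$ and $\|Q_{l,h}v\|\le4\|v\|$.*
4. *$\|W_{l+1}Q_{l,h}u\|_{(s)}\le C\|u\|$ and $\|W_{l+1}Q_{l,h}v\|_{(s)}\le C\sigma\|v\|$.*
5. *$|a^\top Q_{L,h}u|\le C\sqrt m\|u\|$ and $|a^\top Q_{L,h}v|\le C\sqrt m\,\sigma\|v\|$.*

*Moreover, $\mathbb E[\|Q_{l,h}\|^2\mid W_0,\dots,W_h]\le CL$.*

*Proof.* Let $\tilde G_l$ be the Gram matrix of the $z_{i,l}$. While the norms are at most 3, Bernstein's inequality puts every entry of $\tilde G_{l+1}$ within $C\sqrt{\Lambda/m}$ of $P_{l+1}F(\tilde G_l)P_{l+1}^\top$. The argument for (3) then bounds the diagonal with total error $CL\sqrt{\Lambda/m}$. This gives item 1. Given item 1, each coordinate of $g_{i,l}$ has conditional density at most $C\sqrt m$, and a Chernoff bound gives item 2.

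Condition on the earlier layers and fix a unit vector $u$. Each row of $W_l$ is symmetric under negation. Hence $\|D_lW_lu\|^2$ is stochastically dominated by $\frac2m\sum_{t\le m}\beta_t\gamma_t^2$, where the $\beta_t$ are fair bits, the $\gamma_t$ are standard Gaussians, and all are independent. For $q\le cm$, the $q$-th moment of this sum is at most $e^{Cq^2/m}$.

Multiply over layers and apply Markov's inequality with $q=cm/L$. This gives $\Pr(\|Q_{l,h}u\|>2)\le e^{-cm/L}$. By a $1/2$-net, $Q_{l,h}$ has norm at most 4 on any fixed subspace of dimension at most $cm/L$, with failure probability $e^{-cm/L}$.

Apply this to all supports of size $s$ and to a partition of the coordinates into $CL$ blocks. There are $e^{O(s\Lambda)}$ choices of support and sequence, and $s\Lambda\le cm/L$. This proves item 3. The conditional moment bound follows by Cauchy–Schwarz on the failure event, since $\mathbb E\prod_l\|W_l\|^4\le C^L$ and $m\ge CL^2$.

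Finally, $W_{l+1}$ and $a$ are independent of $Q_{l,h}$. Apply Chevet–Gordon with $t=C\sqrt{s\Lambda}$, taking $M$ to be $Q_{l,h}$ or any $s$ of its columns. Their Frobenius norms are at most $4\sqrt m$ and $4\sqrt s$. A union bound gives items 4 and 5. ∎

**Lemma 7.** *On this event there is $\tau\le CL^2R\sigma\le c\epsilon$ such that, for all $i$, all $W\in B(R)$ and all $U$ with $\max_l\|U_l\|_F\le\omega$,*
$$|f_i(W)-f_i(W^{(0)})-\langle\nabla f_i(W^{(0)}),W-W^{(0)}\rangle|\le\tau,$$
$$|\langle\nabla f_i(W)-\nabla f_i(W^{(0)}),U\rangle|\le\tau,\qquad\|\nabla f_i(W)\|_F^2\le CmL.$$

*Proof.* Consider the recursion
$$w_{i,1}=0,\qquad u_{i,l}=W_l^{(0)}w_{i,l}+q_{i,l},\qquad w_{i,l+1}=\sum_j(P_{l+1})_{ij}(D_{j,l}u_{j,l}+v_{j,l}).$$
Unrolling it gives
$$w_{i,l+1}=\sum_{h=1}^l\mathbb E_{\rm walk}\,Q_{l,h}(D_hq_{i_h,h}+v_{i_h,h}).\tag{6}$$
Suppose that up to layer $l$ we have $\|q\|\le5\omega$, and that each $v$ is $s$-sparse with $\|v\|\le C_1L\omega$. For a large constant $C_1$, Lemma 6 and $L\sigma\le c$ yield
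$$\|w_{i,l+1}\|\le CC_1L^2\omega\le1,\qquad\|W^{(0)}_{l+1}w_{i,l+1}\|_{(s)}\le CL\omega+CC_1L^2\sigma\omega\le(C_1L-5)\omega.\tag{7}$$
We verify the supposition by induction in two cases.

*Differences.* Take $U=W-W^{(0)}$, $w=z(W)-z$, $u=g(W)-g$, $q=U_lz(W)$ and $v=\phi(g+u)-\phi(g)-Du$. By (7), $\|q\|\le4\omega$ and $\|u\|_{(s)}\le C_1L\omega$. The vector $v$ satisfies $|v_t|\le|u_t|$ and is supported on $E=\{t:|g_t|\le|u_t|\}$.

If $|E|\ge s$, item 2 gives $\|u\|_{(s)}^2\ge c(s/m)^3\ge cC_2^3(L\omega)^2$. This is impossible for large $C_2$. Thus $|E|<s$, and the induction continues.

*Derivatives.* Let $w,u$ be the chain-rule derivatives of $z,g$ at $W$ in direction $U$. Then $q=U_lz(W)+(W_l-W_l^{(0)})w$ has norm at most $5\omega$. The vector $v=(D(W)-D)u$ is supported on the same set $E$. Again the induction continues.

In both cases $\|q_{i,h}-U_hz_{i,h}\|\le CL^2\omega^2$. The quantity $\langle\nabla f_i(W^{(0)}),U\rangle$ is $a^\top$ times (6) at $l=L$, with $q=U_hz$ and $v=0$. Item 5 therefore gives
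$$|a^\top w_{i,L+1}-\langle\nabla f_i(W^{(0)}),U\rangle|\le C\sqrt m\,L(L^2\omega^2+\sigma L\omega)\le CL^2R\sigma.$$
This proves the first two claims. Item 5 also gives $\|\nabla_{W_l}f_i(W^{(0)})\|_F\le C\sqrt m$. By the second claim, the gradient moves by at most $\tau/\omega\le\sqrt m$, which proves the third. ∎

### A.3 Loss after Quantization

An error in inner products can change a small angle by its square root. The next lemma shows that unbiased randomizations avoid this loss, even after repeated aggregation. We apply it both to finite width and to SketchFeat.

**Lemma 8.** *Let $u_{i,l}$, $0\le l\le L+1$, be random vectors whose Gram matrices satisfy*
$$\mathbb E\tilde G_0=G_0,\qquad\mathbb E\tilde G_{l+1}=P_{l+1}\,\mathbb E[F(\tilde G_l)]\,P_{l+1}^\top.$$
*Suppose that $\mathrm{Var}\|\lambda u_{i,l}+\lambda'u_{j,l}\|\le v(|\lambda|+|\lambda'|)^2$ for all real $\lambda,\lambda'$ and all $i,j,l$, where $v\le c/L$. Then the errors between $u$ and $\zeta$ satisfy $\mathbb E\,e_l(i,j)^2\le CLv$.*

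*Proof.* *Step 1: two geometric estimates.* Fix a reference pair with norms $\bar s,\bar t>0$ and angle $\bar\theta$. For another pair $(u,u')$ with angle $\theta$, put
$$s=\|u\|/\bar s,\qquad t=\|u'\|/\bar t,\qquad d_\pm=\|u/\bar s\pm u'/\bar t\|,$$
$$\Delta=|s-1|+|t-1|+|d_--2\sin(\bar\theta/2)|+|d_+-2\cos(\bar\theta/2)|.$$
We have $d_-^2=(s-t)^2+4st\sin^2(\theta/2)$, and the same formula with cosine for $d_+^2$. Hence the planar vectors $2\sqrt{st}(\sin\frac\theta2,\cos\frac\theta2)$ and $2(\sin\frac{\bar\theta}2,\cos\frac{\bar\theta}2)$ are within $2\Delta$ of each other. They make an angle $|\theta-\bar\theta|/2\le\pi/2$, so
$$\max(1,\sqrt{st})\,|\theta-\bar\theta|\le\pi\Delta.\tag{8}$$

The function
$$F_0(u,u')=\bar s\bar t\Big[\frac{\sin\bar\theta}{2\pi}(s^2+t^2)+\Big(1-\frac{\bar\theta}\pi\Big)st\cos\theta\Big]$$
is linear in the Gram matrix of $(u,u')$. Direct substitution gives
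$$\frac{F-F_0}{\bar s\bar t}=\frac{st}\pi\big[\sin\theta-\sin\bar\theta-(\theta-\bar\theta)\cos\theta\big]-\frac{\sin\bar\theta}{2\pi}(s-t)^2.$$
By Taylor's theorem and (8),
$$|F-F_0|\le C\bar s\bar t\,\Delta^2.\tag{9}$$

The coefficients of $F_0$ are the partial derivatives of $F$ at the reference Gram matrix, and they are nonnegative. Thus $F$ is entrywise monotone on positive semidefinite matrices. It is also 1-homogeneous, and it is Lipschitz when the diagonal entries lie in $[1/16,5]$.

*Step 2: the bias.* For a random variable $Y\ge0$ and a number $y\ge0$,
$$\mathbb E(Y-y)^2\le2\,\mathrm{Var}\,Y+|\mathbb EY^2-y^2|.\tag{10}$$
Let $\bar G_l=\mathbb E\tilde G_l$, and assume inductively that it is entrywise within $1/100$ of $G_l$. Take the reference pair to have the Gram matrix given by $\bar G_l$ on $(i,j)$. The last term of (10) then vanishes for $s,t,d_\pm$, so $\mathbb E\Delta^2\le Cv$. By (9) and the linearity of $F_0$,
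$$|\mathbb EF(\tilde G_l)-F(\bar G_l)|\le Cv\quad\text{entrywise}.$$
The Lipschitz property now gives $|\bar G_l-G_l|\le Cv$ for $l\le2$.

For $l\ge2$, suppose $(1-\beta)G_l\le\bar G_l\le(1+\beta)G_l$ entrywise. Monotonicity and homogeneity show that $F$ preserves these inequalities, and so does aggregation. By (3), $\beta$ therefore grows by at most $Cv$ per layer. Hence $|\bar G_l-G_l|\le CLv$, which also closes the induction.

*Step 3: the error.* Use $(\zeta_{i,l},\zeta_{j,l})$ as the reference pair. Now (10) gives $\mathbb E\Delta^2\le CLv$, and (8) gives $e_l(i,j)\le C\Delta$. ∎

**Lemma 9.** *At initialization, let $\tilde\Sigma$ be the Gram matrix of the $z_{i,L+1}$, and let $K_{ij}=\langle\nabla f_i,\nabla f_j\rangle/m$. With probability at least $1-Cm^{-1/6}$, each of the following is at most $\eta_m:=L^{5/2}m^{-1/3}$:*

- *$\|\tilde\Sigma-\Sigma\|_{\rm av}$;*
- *the RMS of the diagonal of $\tilde\Sigma-\Sigma$;*
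- *the average of $|K_{ij}-\Theta_{ij}|/L$.*

*Proof.* Almost everywhere, the derivative of $z_{i,l+1}$ with respect to $W_h$ in direction $U$ is $\mathbb E_{\rm walk}Q_{l,h}D_hUz_{i_h,h}$. We have $\mathbb E\|z_{j,h}\|^2\le4$. The moment bound in Lemma 6 and the Poincaré inequality show that $u=z$ satisfies Lemma 8 with $v=CL^2/m$. Thus
$$\mathbb E\,e_l(i,j)^2\le CL^3/m.\tag{11}$$

Fix two node sequences and a layer $h\ge1$. Let $J_l=Q_{l,h}D_h$ along the first sequence, and define $J_l'$ along the second. Put $M_l=J_lJ_l'^\top$ and $t_l=\operatorname{tr}M_l/m$. Then $\mathbb E\|M_l\|\le CL$ and
$$K_{ij}=\sum_h\mathbb E_{\rm walks}\Big[\frac{a^\top M_La}m\,\langle z_{i_h,h},z_{j_h,h}\rangle\Big].$$

Let $\kappa_l=1-\tilde\theta_l/\pi$, where $\tilde\theta_l$ is the angle between $z_{i_l,l}$ and $z_{j_l,l}$. Given the earlier layers, each row $w$ of $W_l$ is active for both nodes with probability $\kappa_l/2$. In particular, $\mathbb E|t_h-\kappa_h/2|\le m^{-1/2}$.

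For $l>h$, $t_l$ is $1/m$ times the sum of $w^\top M_{l-1}w$ over those rows. Each quadratic form has conditional mean $2t_{l-1}$ and standard deviation at most $3\|M_{l-1}\|/\sqrt m$. Since $|t_{l-1}|\le\|M_{l-1}\|$, we get $\mathbb E|t_l-\kappa_lt_{l-1}|\le CL/\sqrt m$. Likewise $\mathbb E|a^\top M_La/m-t_L|\le CL/\sqrt m$. Telescoping gives
$$\mathbb E\Big|\frac{a^\top M_La}m-\frac12\prod_{l=h}^L\kappa_l\Big|\le\frac{CL^2}{\sqrt m}.$$
Combine this with (4) and (11). Restricted to the event in item 1 of Lemma 6, each of the three quantities has expectation at most $CL^{5/2}/\sqrt m$. Markov's inequality finishes the proof. ∎

Individual outputs on $X$ and $X'$ may differ by a constant. The next lemma shows that these differences average out in the loss, simultaneously for all weights.

**Lemma 10.** *Let $\bar\eta=\eta(X,X')+\eta_m\le1$. With probability at least $1-p$,*
$$\sup_{W\in B(R)}|\mathrm{Loss}(W,X)-\mathrm{Loss}(W,X')|\le2\tau+CLr\sqrt{\bar\eta}.$$

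*Proof.* Apply Lemmas 7 and 9 to the doubled graph. By (2), they fail with probability at most $p/2$. Write $\ell_i=\ell(\cdot,y_i)$.

*Step 1: the trained part of the output.* For $W\in B(R)$, let $t_i=\langle\nabla f_i(W^{(0)},X),W-W^{(0)}\rangle$, and define $t_i'$ from $X'$. Since $\|W-W^{(0)}\|_F^2\le LR^2/m$, Cauchy–Schwarz gives, for $\|u\|_\infty\le1$,
$$u^\top(t-t')\le R\sqrt{L\,u^\top(K_{XX}+K_{X'X'}-2K_{XX'})u}\le CnLR\sqrt{\bar\eta},$$
$$u^\top t\le R\sqrt{L\,u^\top\Theta_{XX}u}+CnLR\sqrt{\bar\eta}.$$
By duality, both $t$ and $t'$ are within $CnLR\sqrt{\bar\eta}$ in $\ell_1$ of a common point of the deterministic ellipsoid
$$\mathcal T=\{R\sqrt L\,\Theta_{XX}^{1/2}u:\|u\|\le1\}.$$
Let $f^0,f'^0$ be the initial outputs. It remains to prove
$$\sup_{t\in\mathcal T}\Big|\frac1n\sum_i\big[\ell_i(f_i^0+t_i)-\ell_i(f_i'^0+t_i)\big]\Big|\le CLr\sqrt{\bar\eta}.\tag{12}$$

*Step 2: splitting the initial output.* Condition on $W_0,\dots,W_L$ satisfying the norm bounds and the bounds on $\tilde\Sigma$. Then $a$ is still standard Gaussian. Let $h_i=z_{i,L+1}$, and let $H$ have rows $h_i/\sqrt n$. Define $h_i'$ and $H'$ from $X'$.

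Let $E$ project onto the eigenvectors of $H^\top H+H'^\top H'$ with eigenvalues above $\bar\eta$. Then
$$\bar\eta\,\|(H-H')E\|_F^2\le\|(H-H')H^\top\|_F^2+\|(H-H')H'^\top\|_F^2\le C\bar\eta^2.\tag{13}$$
Write $f_i^0=b_i+\xi_i$, where $b_i=a^\top Eh_i$, and split $f_i'^0$ in the same way. The pair $(\xi,\xi')$ is independent of $(b,b')$. Each of $\xi,\xi'$ has covariance at most $n\bar\eta I$.

By (13) and Gaussian concentration, $\frac1n\sum_i|b_i-b_i'|\le Cr\sqrt{\bar\eta}$ with probability at least $1-p/6$. Also $\mathrm{Var}\,\xi_i=\|h_i\|^2-\|Eh_i\|^2$. The diagonal bound and (13) therefore give
$$\frac1n\sum_i|\mathrm{Var}\,\xi_i-\mathrm{Var}\,\xi_i'|\le C\sqrt{\bar\eta}.$$
By Assumption 2, for every $t_i$,
$$|\mathbb E_\xi\ell_i(b_i+\xi_i+t_i)-\mathbb E_{\xi'}\ell_i(b_i'+\xi_i'+t_i)|\le|b_i-b_i'|+\tfrac12|\mathrm{Var}\,\xi_i-\mathrm{Var}\,\xi_i'|.$$
Thus (12) holds for the conditional means.

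*Step 3: uniform fluctuations.* Fix $b$ and let
$$Z=\sup_{t\in\mathcal T}\Big|\frac1n\sum_i\big[\ell_i(b_i+\xi_i+t_i)-\mathbb E_\xi\ell_i(b_i+\xi_i+t_i)\big]\Big|.$$
Apply Maurey–Pisier on finite subsets of $\mathcal T$. By Jensen's inequality, we may replace the independent copy of $\xi$ by $\sqrt{n\bar\eta}\,\gamma$, which has larger covariance. This gives
$$\mathbb EZ\le\frac\pi2\sqrt{\frac{\bar\eta}n}\ \mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\gamma_i\,\ell_i'(b_i+\xi_i+t_i)\Big|.$$
The sum at $t=0$ contributes at most $\sqrt n$. The functions $\ell_i'$ are 1-Lipschitz, so Sudakov–Fernique bounds the remainder by
$$2\,\mathbb E\sup_{t\in\mathcal T}\gamma^\top t\le2R\sqrt{L\operatorname{tr}\Theta_{XX}}\le CLR\sqrt n.$$
Hence $\mathbb EZ\le CLR\sqrt{\bar\eta}$. The variable $Z$ is a $\sqrt{\bar\eta}$-Lipschitz function of $(I-E)a$, so $Z\le CLr\sqrt{\bar\eta}$ with probability at least $1-p/6$. The same argument applies to $X'$, and (12) follows. ∎

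### A.4 Proof of Theorem 3

By (2), $Lr\sqrt{\eta_m}=L^{9/4}rm^{-1/6}\le c\epsilon$. Together with (1), Lemma 10 gives the uniform bound $\epsilon/4$.

Let $\mathcal L=\mathrm{Loss}(\cdot,X')$. For $W,W'\in B(R)$, Lemma 7 shows that $f_i(W')$ is within $4\tau$ of its linearization at $W$. Assumption 2 and the gradient bound then give
$$-4\tau\le\mathcal L(W')-\mathcal L(W)-\langle\nabla\mathcal L(W),W'-W\rangle\le4\tau+\frac1{2\alpha}\|W'-W\|_F^2.$$
The iterate $W^{(t+1)}$ minimizes the strongly convex function $\langle\nabla\mathcal L(W^{(t)}),W\rangle+\|W-W^{(t)}\|_F^2/(2\alpha)$ over $B(R)$. For a minimizer $W^*$ of $\mathcal L$, it follows that
$$\mathcal L(W^{(t+1)})\le\mathcal L(W^*)+8\tau+\frac{\|W^{(t)}-W^*\|_F^2-\|W^{(t+1)}-W^*\|_F^2}{2\alpha}.$$
Summing over $t$ shows that the best iterate has excess loss at most $8\tau+LR^2/(2\alpha mT)\le\epsilon/4$. By the uniform bound, it is $\epsilon$-faithful.

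The statement about SketchFeat follows from Proposition 4(a) and Markov's inequality. ∎

### A.5 Impact of the Quantizer on the Discrepancy

*Proof of Proposition 4(a).* In $\mathbb R^d\oplus\mathbb R^d$, identify $x_i$ with $(x_i,0)$ and define
$$x_i^\circ=(\Pi x_i,(I-\Pi)x_i).$$
Thus $X^\circ$ is an isometric copy of $X$ whose residuals occupy new coordinates. On the doubled graph we compare $(X,X)$ with $(X,X^\circ)$, and then $(X,X^\circ)$ with $(X,X')$.

*Step 1: moving the residuals.* This changes only the cross block, from $G_l$ to a matrix $G_l^\times$. Put $N_l=G_l-G_l^\times$. For a distribution $\nu$, let
$$\|N\|_\nu=\|\mathrm{diag}(\nu)^{1/2}N\,\mathrm{diag}(\nu)^{1/2}\|.$$
If $N$ is the Gram matrix of vectors $\xi_j$, this equals $\|\sum_j\nu(j)\xi_j\xi_j^\top\|$. We claim that
$$G_l^\times\succeq0,\qquad N_l\succeq0,\qquad\|N_l\|_{\nu_l}\le1/k.\tag{14}$$
For $l=0$, these are the Gram matrices of the projections and of the residuals. The norm bound holds because $\sum_j\nu_0(j)x_jx_j^\top$ has trace one.

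For the inductive step, let $\rho$ and $\bar\rho$ be $G_l$ and $G_l^\times$ with entries divided by $\|\zeta_{i,l}\|\|\zeta_{j,l}\|$. Applying $\Phi$ replaces $N_l$ by the entrywise product $N_l\circ M$, where
$$M=\sum_{q\ge1}c_q\sum_{t<q}\rho^{\circ t}\circ\bar\rho^{\circ(q-1-t)}.$$
By the Schur product theorem, $M$ and the new cross block are positive semidefinite. The diagonal of $M$ is at most $\sum_qqc_q=1$, so Schur's inequality gives $\|N_l\circ M\|_{\nu_l}\le\|N_l\|_{\nu_l}$. Aggregation averages the vectors $\xi_j$. Since $\nu_{l+1}P_{l+1}=\nu_l$, Jensen's inequality shows that it does not increase the norm. This proves (14).

Drop the index $l$, and let $\theta,\bar\theta$ be the angles with cosines $\rho_{ij},\bar\rho_{ij}$. From $\bar\rho_{ij}^2\le\bar\rho_{ii}\bar\rho_{jj}\le1-N_{ii}/\|\zeta_i\|^2$ we get $\sin\bar\theta\ge\sqrt{N_{ii}}/\|\zeta_i\|$. Concavity of the sine gives $|\cos\theta-\cos\bar\theta|\ge\frac12|\theta-\bar\theta|\sin\bar\theta$. Therefore
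$$|\theta-\bar\theta|\le C|N_{ij}|/\sqrt{N_{ii}},$$
and the two angles agree if $N_{ii}=0$.

By (14), $\sum_j\nu_l(j)N_{ij}^2\le N_{ii}/k$. Hence $e_l$ has RMS at most $C/\sqrt k$ under $\nu_l\otimes\nu_l$ on the cross block.

*Step 2: sketching.* Let $u$ be the limit network with inputs $(X,\tilde X)$. If $d\le k$, then $\tilde X=X$ and the residuals vanish. Otherwise $\mathbb ES=0$ and $\mathbb ES^\top S=I$. In either case, the expected input Gram matrix is that of $(X,X^\circ)$.

Each $u_{i,l}$ is a 1-Lipschitz function of $S$ in Frobenius norm. By the Poincaré inequality, Lemma 8 applies with $v=1/k$. Thus $\mathbb E\,e_l(i,j)^2\le CL/k$ between $(X,X^\circ)$ and $(X,\tilde X)$, for every pair of nodes.

*Step 3: rounding.* We have $\|x_i'-\tilde x_i\|\le|\|\tilde x_i\|-1|+k^{-1/2}$. By (10), this has second moment at most $C/k$. Neither $\Phi$ nor averaging increases this bound. By (5), rounding contributes $O(k^{-1/2})$ to the RMS of each $e_l(i,j)$.

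The three steps and (4) give $\mathbb E\eta^2\le CL^2\cdot L/k$. ∎

*Proof of Proposition 4(b) and (c).* The RMS of $\|\zeta_{i,l}'-\zeta_{i,l}\|$ under $\nu_l$ is nonincreasing in $l$. By (4) and (5),
$$\eta^2\le CL^2\sum_i\nu_1(i)\,\|\zeta_{i,1}'-\zeta_{i,1}\|^2.$$
This proves (b).

For (c), the vectors $\Phi(x_j')-\Phi(x_j)$ are independent and have norm at most $\delta$. The variance of $\zeta'_{i,1}$ is therefore at most $\delta^2\sum_jP_{ij}^2$.

To bound its bias, represent $\Phi(x)$ by $\sqrt2\,\phi(\gamma^\top x)$ in Gaussian $L^2$. For $\|w\|\le\delta$, the error of linearizing $\phi(\gamma^\top(x+w))$ at $x$ is at most $|\gamma^\top w|$, and it vanishes unless the sign changes. A sign change has probability $O(\delta)$ and is independent of the length of the projection of $\gamma$ onto $\mathrm{span}(x,w)$. The error thus has $L^2$ norm $O(\delta^{3/2})$. The linear term has mean zero, which proves (c). ∎

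## B Proof of Theorem 5

The graph has two kinds of tests. Nodes of degree two force the quantizer to be almost linear. Nodes of very large degree force it to use many directions. A map with both properties needs many bits. Put $\beta=\epsilon/R$.

### B.1 Reduction to Tangent Features

Write $\zeta_i=\zeta_{i,1}$, and let $\mathbf 1$ be the unit vector in the degree-zero coordinate of $\Phi$. Let $\gamma$ be standard Gaussian on the span of $\mathbf 1$ and all $\zeta_i,\zeta_i'$. For $L=1$, $\Theta$ is the Gram matrix of the vector-valued functions
$$\Psi(\zeta)=\mathbb 1[\gamma^\top\zeta>0]\,\zeta\in L^2.$$
For labels $y$, set $\mu=\frac1n\sum_iy_i\Psi(\zeta_i)$, and define $\mu'$ from $X'$.

Let $A=\frac1{n\sqrt m}\sum_iy_i\nabla f_i(W^{(0)},X)$, define $A'$ likewise, and put $U=\sqrt m(W-W^{(0)})/R$. Lemmas 7 and 9 show that, in probability as $m\to\infty$, the Gram matrix of $(A,A')$ tends to that of $(\mu,\mu')$. They also give, uniformly on $B(R)$,
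$$\mathrm{Loss}(W,X)=\mathrm{Loss}(W^{(0)},X)-R\langle A,U\rangle+o(1),\tag{15}$$
and likewise for $X'$.

Arbitrary norms in $X'$ are allowed here. By homogeneity, $f_i(W,X')$ is $\lambda_i:=\sum_jP_{ij}\|x_j'\|$ times the output of a network with unit inputs and aggregation weights $P_{ij}\|x_j'\|/\lambda_i$. It is zero if $\lambda_i=0$.

For two vectors of the same norm $s$ at angle $\theta\le\pi/2$,
$$\|\Psi(\zeta)-\Psi(\zeta')\|^2=s^2\big(1-(1-\theta/\pi)\cos\theta\big)\asymp s^2\theta.\tag{16}$$

*The example of Section 2.2.* Take two nodes with only self-loops, unit features at a small angle $\delta$, and labels $\pm1$. Round both features to the same point. The errors are deterministic, hence independent, and the quantized loss is identically zero. The initial loss on $X$ has second moment at most $\delta^2$. By (15) and (16), the optimal loss on $X$ is at most $-cR\sqrt\delta$ with probability $1-O(\delta)-o(1)$.

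**Lemma 11.** *Under the hypothesis of Theorem 5, every labeling satisfies $\|\mu-\mu'\|\le3\beta+3\sqrt{\beta\|\mu\|}$.*

*Proof.* The difference of the two initial losses is odd in $a$, so its law is symmetric. An event of probability $3/4$ therefore meets each of the events that this difference is nonnegative or nonpositive in probability at least $1/4$. Comparing the two minima in (15) on these events gives $|\|\mu\|-\|\mu'\||\le\beta$.

A faithful $\hat W$ has $\|U\|_F\le1$ and $\langle A,U\rangle\ge\|A\|_F-\beta-o(1)$. Hence $\|A-\|A\|_FU\|_F^2\le2\beta\|A\|_F+o(1)$. The same holds for $A'$, with the same $U$. The triangle inequality gives the claim. ∎

**Lemma 12.** *Suppose that $\zeta$ makes an angle in $[\theta,\pi/2]$ with each of three nonzero vectors $\zeta_1,\zeta_2,\zeta_3$, where $\theta>0$. Then the squared distance from $\Psi(\zeta)$ to the span of the $\Psi(\zeta_j)$ is at least $c\theta\|\zeta\|^2$.*

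*Proof.* Let $\gamma_t=\gamma\cos t+\gamma'\sin t$, with $\gamma'$ an independent copy of $\gamma$. The sign of $\gamma_t^\top\zeta$ differs at times $0$ and $t_0$ with probability $t_0/\pi$. This event depends only on the argument of the complex Gaussian $Z=(\gamma+\mathrm i\gamma')^\top\zeta/\|\zeta\|$.

Define $Z_j$ from $\zeta_j$ in the same way, and let $\theta_j$ be the angle between $\zeta_j$ and $\zeta$. Then $Z_j/Z=\cos\theta_j+Y\sin\theta_j$. Here $Y$ is a ratio of independent standard complex Gaussians and is independent of $\arg Z$.

If the signs for both $\zeta$ and $\zeta_j$ change, then $|\sin\arg(Z_j/Z)|\le t_0$. This implies $|\operatorname{Im}Y|/(1+|Y|)\le t_0/\sin\theta$. For $t_0=c\theta$, the latter event has probability at most $1/6$.

Hence, with probability at least $t_0/(2\pi)$, only the sign for $\zeta$ changes. On this event, any function $H=\Psi(\zeta)-\sum_j\alpha_j\Psi(\zeta_j)$ changes by $\pm\zeta$. Therefore
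$$4\|H\|^2\ge\mathbb E\|H(\gamma_0)-H(\gamma_{t_0})\|^2\ge c\theta\|\zeta\|^2.\qquad∎$$

### B.2 The Graph

Let $q=\min\{\lfloor d/4\rfloor,\lfloor c\beta^{-4}\rfloor\}\ge1$. Choose an odd integer $J\ge\max(3,1/\beta)$. Let $\mathbb T$ be the group of $q$-tuples of multiples of $\pi/J$ modulo $2\pi$, and set
$$x(t)=q^{-1/2}(\cos t_1,\sin t_1,\dots,\cos t_q,\sin t_q).$$
For uniform $t$, we have $\mathbb E\,xx^\top=I/(2q)$.

The graph has two identical components, marked $+$ and $-$, whose features lie in orthogonal copies of $\mathbb R^{2q}$. Each component has a node with feature $x(t)$ for every $t\in\mathbb T$, whose only neighbor is itself. It also has four groups of *probes*, with the following neighbor sets.

- **Group 1:** $\{t\}$, for every $t$.
- **Group 2:** $\{t,t+v\}$, for every $t$ and $v$.
- **Group 3:** $\{t,t+v\}$, for every $t$ and every $v$ with all $|v_j|<\pi/2$.
- **Group 4:** all of $\mathbb T$.

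Probes have arbitrary unit features, which no node reads. Replicate the probes evenly within each group so that all groups have the same size, at least $|\mathbb T|$. Each group then contains at least a tenth of the nodes.

### B.3 Small Neighborhoods Force Near-Linearity

For a unit $U\in L^2$, choose $y_i$ to be the sign of $\langle\Psi(\zeta_i)-\Psi(\zeta_i'),U\rangle$. Lemma 11 shows that these inner products have average modulus at most $6\sqrt\beta$.

The choices $U=\mathbf 1$ and $U=(\gamma^\top\mathbf 1)\mathbf 1$ give the functionals
$$\frac{\langle\zeta,\mathbf 1\rangle}2\qquad\text{and}\qquad\frac{\langle\zeta,\mathbf 1\rangle^2}{\sqrt{2\pi}\,\|\zeta\|}.$$
We have $\langle\zeta_i',\mathbf 1\rangle=\lambda_i/\sqrt\pi$ and $\lambda_i/\sqrt\pi\le\|\zeta_i'\|\le\lambda_i$. The same holds for $\zeta_i$ with $1$ in place of $\lambda_i$. Treating the cases $|\lambda_i-1|\le1/2$ and $|\lambda_i-1|>1/2$ separately, we obtain
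$$\frac1n\sum_i\Big(|\lambda_i-1|+\big|\|\zeta_i'\|-\|\zeta_i\|\big|\Big)\le C\sqrt\beta.\tag{17}$$

Fix either component. Write the quantized feature of node $t$ as $\lambda(t)u(t)$, with $\|u(t)\|=1$ and a fixed choice of $u$ when $\lambda=0$. Group 1 gives $\mathbb E|\lambda-1|\le C\sqrt\beta$. Replacing $\lambda u$ by $u$ therefore preserves (17) on groups 2 and 3.

A probe with two unit inputs of inner product $\rho$ has $\|\zeta\|^2=(1+\kappa(\rho))/2$. Since $\kappa'\ge0$ and $\kappa''\ge1/\pi$, we have $|\kappa(\rho')-\kappa(\rho)|\ge(\rho'-\rho)^2/(2\pi)$. On each of groups 2 and 3, it follows that
$$\mathbb E\big|\langle u(t),u(t+v)\rangle-\langle x(t),x(t+v)\rangle\big|\le C\beta^{1/4}.\tag{18}$$

Let $w_\xi$ be the squared norm of the Fourier coefficient of $u$ at frequency $\xi$. Then $\sum_\xi w_\xi=1$ and
$$\mathbb E\langle u(t),u(t+v)\rangle=\sum_\xi w_\xi\,\mathbb Ee^{\mathrm i\xi\cdot v}.$$
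Group 2 gives $w_0\le C\beta^{1/4}$.

In group 3, the one-dimensional multiplier at a frequency $h$ with $1\le|h|\le J$ is
$$\frac{\sin(\pi h/2)}{J\sin(\pi h/(2J))}.$$
It equals some $\rho_*\in[2/\pi,2/3]$ at $h=\pm1$, and has modulus at most $1/3$ otherwise. So the multiplier is $\rho_*$ at the signed coordinate vectors, and at most $4/9<2/\pi$ at every other nonzero frequency.

Since $\mathbb E\langle x(t),x(t+v)\rangle=\rho_*$, (18) forces all but $C\beta^{1/4}$ of the weight onto the signed coordinate vectors. These frequencies span exactly the linear functions of $x(t)$.

Put $\tilde u=u\,\mathbb 1[\lambda\ge1/2]$. It differs from $u$ with probability at most $C\sqrt\beta$. Its least-squares linear fit $Mx$ thus satisfies
$$\mathbb E\|\tilde u-Mx\|^2\le C\beta^{1/4}.\tag{19}$$
The matrix $\Gamma=MM^\top/(2q)$ then satisfies
$$\operatorname{tr}\Gamma\ge\tfrac12,\qquad\Gamma\preceq\mathbb E\,\tilde u\tilde u^\top\preceq2\,\mathbb E\,\lambda uu^\top.\tag{20}$$

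### B.4 Large Neighborhoods Force Many Directions

Let $\zeta_\pm$ and $\zeta_\pm'$ be the vectors of the group 4 probes in the two components. Then
$$\langle\zeta_+,\zeta_-\rangle=1/\pi,\qquad\|\zeta_\pm\|^2=\mathbb E\,\kappa(\rho),$$
where $\rho$ is the inner product of two independent features from one component. We have $\mathbb E\rho=0$, $\mathbb E\rho^2=1/(2q)$ and $\kappa(\rho)-1/\pi-\rho/2\asymp\rho^2$. The angle $\theta$ between $\zeta_+$ and $\zeta_-$ is therefore of order $q^{-1/2}$.

Label these two groups $+1$ and $-1$, and label all other nodes $0$. By (16) and Lemma 11,
$$\|\mu-\mu'\|^2\le C(\beta^2+\beta\sqrt\theta).$$
The vectors $\zeta_\pm'$ are nonzero by (17), and all the inner products involved are nonnegative. If both made an angle at least $\theta$ with $\zeta_+$, Lemma 12 would give $\|\mu-\mu'\|^2\ge c\theta$. This contradicts $q\le c\beta^{-4}$ when that constant is small enough.

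So one of $\zeta'_\pm$ is within angle $\theta$ of $\zeta_+$. We work in its component from now on. This vector has norm at most 2, and the degree-two block of $\zeta_+$ has norm $O(q^{-1/2})$. Comparing the degree-two blocks gives $\|\mathbb E\,\lambda uu^\top\|_F\le Cq^{-1/2}$. By (20), $\|\Gamma\|_F^2\le C/q$.

The matrix $\Gamma$ has rank at most $2q$, so its eigenvalues below $1/(8q)$ sum to at most $1/4$. The others sum to at least $1/4$, and by Cauchy–Schwarz there are $s\ge cq$ of them. Thus $M$ has $s$ singular values of at least $1/2$.

Let $V$ be the span of the corresponding right singular vectors, and put $\hat x=\Pi_VM^+\tilde u$. This is a function of the quantized feature, and (19) gives
$$\mathbb E\|\hat x-\Pi_Vx\|^2\le C\beta^{1/4}.\tag{21}$$

### B.5 Counting the Bits

Call the two coordinates of $x$ that depend on $t_j$ *block $j$*. Set $V_1=V$ and $s'=\lceil s/4\rceil$. For $h=1,\dots,s'$, proceed as follows.

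1. Choose a coordinate vector whose projection onto $V_h$ has squared norm at least $\dim V_h/(2q)$.
2. Let $v_h$ be the normalized projection, and let $j_h$ be the block of that coordinate.
3. Let $V_{h+1}$ consist of the vectors in $V_h$ that vanish on block $j_h$.

We have $\dim V_h\ge s-2(h-1)\ge s/2$ throughout. The $v_h$ are orthonormal, and the blocks $j_h$ are distinct.

Let $t^{(h)}$ denote the coordinates of $t$ outside $\{j_1,\dots,j_h\}$. Since $v_h$ vanishes on the earlier blocks,
$$\langle v_h,x(t)\rangle=\alpha_hq^{-1/2}\cos(t_{j_h}-\varphi_h)+(\text{a function of }t^{(h)}),\qquad\alpha_h\ge c.$$
By (21), at least half of the indices $h$ satisfy $\mathbb E\langle v_h,\hat x-x\rangle^2\le C\beta^{1/4}/q$. For such an $h$, the quantized feature $x'(t)$ and $t^{(h)}$ predict $\cos(t_{j_h}-\varphi_h)$ with mean squared error at most $C\beta^{1/4}$.

With probability at least $1/2$, the prediction is within $C\beta^{1/8}$. This confines $t_{j_h}$ to a list containing at most a fraction $C\beta^{1/16}$ of its $2J$ values. Given $t^{(h)}$ alone, $t_{j_h}$ is uniform. Fano's inequality for lists gives
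$$I\big(t_{j_h};x'(t)\mid t^{(h)}\big)\ge\frac12\log_2\frac1{C\beta^{1/16}}-1\ge c\log\frac1\beta.$$
Finally, apply the chain rule in the order $h=s',\dots,1$:
$$b\ge H(x'(t))\ge\sum_{h=1}^{s'}I\big(t_{j_h};x'(t)\mid t^{(h)}\big)\ge cq\log\frac1\beta.$$
Since $q\asymp\min\{d,(R/\epsilon)^4\}$, Theorem 5 follows. ∎
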